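# How Well Does the Aggregate Graph Predict Decentralized Gradient Methods over Cluster Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the graph of clusters predicts the behavior, at every node, of the continuous-time decentralized consensus-based gradient (DCG) method. Consider a fixed undirected network with $r$ clusters of equal size, where $r$ is large. Let $\varepsilon\le 1/8$ be the internal mixing time multiplied by the largest external degree, and let $\Gamma=\varepsilon\ln r/\ln\min\{\ln r,1/\varepsilon\}$. For scalar strongly convex problems with the standard decreasing step size, we show that the aggregate graph gives the network constant in the convergence rate with relative error $O(\Gamma)$. We construct networks that attain this error. Hence a time-scale separation of order $\ln r/\ln\ln r$ is sufficient and, in the worst case, necessary. In our example, moving at most one link endpoint per cluster slows the method by an unbounded factor, although the clusters and the aggregate graph do not change. For smooth costs of bounded condition number, in any dimension, and step sizes no faster than the external links, we also show that the worst-case distance between the true and aggregate trajectories, apart from the initial boundary layer, is of order $\min\{1,\Gamma\}$.

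## I. Introduction

This paper concerns distributed optimization over networks made of dense clusters with few links between them. Such networks are usually analyzed on two time scales. The nodes of a cluster agree quickly, and the cluster averages then evolve over a smaller *aggregate graph*. Dutta, Masrourisaadat and Doan [1] used this picture to bound the error of the DCG method at every node in terms of the aggregate Laplacian. Their result needs a separation condition which, on a chain of $r$ clusters, asks for internal connectivity of order $r^2$. We ask how far this condition can be weakened, and how accurate any bound based on the aggregate graph can be.

Aggregation of cluster networks goes back to Chow and Kokotović [2]. It was extended to nonlinear coupling in [3] and to directed time-varying graphs in [4], and a Lyapunov analysis of consensus appears in [5]. For Markov chains, see [6] for mixing bounds by decomposition and [7] for error bounds under aggregation. To our knowledge, none of these works determines how the error at the worst node grows with the number of clusters.

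The closest earlier examples are those of Ding and Peres [8] and Hermon and Peres [9]. The latter show that perturbing edge weights, or merging pairs of vertices, can change the mixing time of an $N$-vertex graph by a factor of order $\ln N$. This matches what eigenvalue estimates allow. These results do not say how the loss decreases as the merged sets mix faster, which is the question for cluster networks.

**Main contributions.** We identify the sharp trade-off between separation and network size. It is the quantity $\Gamma$ in (6), defined for $\varepsilon\le1/8$ and for clusters of any sizes.

- The constant in the scalar convergence rate differs from its aggregate prediction by a relative error $O(\Gamma)$ (Theorem 1).
- The underlying matrix estimate is attained by networks of equal cliques. For large $\Gamma$, two networks with the same clusters and aggregate graph have rate constants whose ratio is of order $\Gamma$. The ratio is unbounded even under the condition of [1] (Theorem 2).
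- For suitably bounded step sizes, $\Gamma$ also controls the aggregation error of the nonlinear dynamics uniformly in time, up to an explicit term involving the condition number or the step size. The bound is attained by quadratic costs (Theorem 3).

**Technical Approach.** For the upper bounds we add a corrector to the aggregate solution, as is standard in singular perturbation theory. We weight the remaining error by a heat kernel or resolvent of the network and charge the coupling terms to its entropy production. Bounding kernel gradients by entropy is a known idea; see [10] and, for electrical flows, [11]. The factor $\ln\ln r$ arises from treating separately the links across which the kernel changes by a large ratio.

The lower bound uses the mechanism of [8], [9], which originates with Benjamini [12]: a small bias changes the exit distribution of a tree, and delays are placed where only the biased walk meets them. Here no weight is changed. The bias comes from letting two external links share an endpoint.

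**Notation.** For $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^d$, let $|x_i|$ be the Euclidean norm and $\|x\|_\infty=\max_i|x_i|$. For weights $p_i\ge0$, let $\|x\|_{[p]}^2=\sum_ip_i|x_i|^2$. Expressions such as $px$, $|x|^2$ and $\ln p$ are entrywise. For a matrix $\mathbf M$, $\|\mathbf M\|_\infty$ is the largest absolute row sum, $\mathbf M^+$ is the pseudoinverse, and $\sigma_2(\mathbf M)$ is the second smallest eigenvalue. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## II. Problem Formulation

The $N$ nodes of a graph $G$ seek the minimizer $x^\star$ of $\frac1N\sum_if_i$, where node $i$ knows $f_i:\mathbb R^d\to\mathbb R$. With $\mathbf L$ the Laplacian of $G$ and $\nabla F(x)=(\nabla f_i(x_i))_i$, the DCG method is
$$\dot x=-\mathbf Lx-\gamma(t)\nabla F(x),\tag{1}$$
where the step size $\gamma$ is continuous and nonnegative. The nodes are partitioned into $r\ge2$ clusters $C_\alpha$ of sizes $N_\alpha$. The smallest and largest sizes are $N_{\min}$ and $N_{\max}$.

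**Assumption 1.** The graph $G$ is simple, undirected and connected, and every cluster induces a connected subgraph.

**Assumption 2.** Each $f_i$ is differentiable and $\mu$-strongly convex. Moreover, $|\nabla f_i|\le L$ on a set $\mathcal X$ containing $x^\star$ and all node values of (1) and of the aggregate model (2) below.

We put $R=L/\mu$. By strong convexity, every point of $\mathcal X$ is within distance $R$ of $x^\star$.

**Remark 1.** In [1] the gradient bound is imposed on the whole space, which is incompatible with strong convexity. The local form above is no restriction, since every sufficiently large ball is invariant under both dynamics.

## III. Dynamics of DCG over Cluster Networks

### A. Fast and slow variables

Write $\mathbf L=\mathbf L^I+\mathbf L^E$ for the internal and external links. Let $\mathbf\Pi$ replace each entry of a vector by its cluster average, and set
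$$\mathbf W=\mathbf I-\mathbf\Pi,\qquad \mathbf A=\mathbf\Pi\mathbf L^E\mathbf\Pi .$$
The aggregate graph has one vertex per cluster, and its edge weights count links. Its Laplacian is $\widetilde{\mathbf L}^E$. On cluster-constant vectors, $\mathbf A$ acts as $\mathrm{diag}(N_\alpha)^{-1}\widetilde{\mathbf L}^E$. Neglecting the fast variable $\mathbf Wx$ gives the aggregate model
$$\dot y=-\mathbf Ay-\gamma(t)\mathbf\Pi\nabla F(y),\qquad y(0)=\mathbf\Pi x(0).\tag{2}$$

Let $E_i$ be the set of external neighbors of node $i$, and define
$$\Delta=\max_i|E_i|,\qquad \mathbf K(t)=e^{-t\mathbf L^I}\mathbf W,\qquad \tau=\int_0^\infty\|\mathbf K(t)\|_\infty\,dt,\qquad \varepsilon=\tau\Delta .$$
Thus $\tau$ is an internal mixing time, and $\varepsilon$ plays the role of the node parameter of [2]. If all clusters are cliques on $m$ nodes, then $\mathbf L^I=m\mathbf W$ and $\tau=2(m-1)/m^2$. In general $(\mathbf L^I)^+=\int_0^\infty\mathbf K(t)\,dt$, and
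$$\|\mathbf L^E\|_\infty\le2\Delta,\qquad \|(\mathbf L^I)^+\|_2\le\|(\mathbf L^I)^+\|_\infty\le\tau,\qquad \|\mathbf Wx\|_2^2\le\tau\langle x,\mathbf L^Ix\rangle.\tag{3}$$

The Laplacian $\mathbf M$ of a connected weighted graph on $n$ vertices satisfies $\|e^{-t\mathbf M}-\frac1n\mathbf 1\mathbf 1^T\|_\infty\le\min\{2,\sqrt n\,e^{-t\sigma_2(\mathbf M)}\}$. Integrating gives
$$\|\mathbf M^+\|_\infty\le(1+\ln n)/\sigma_2(\mathbf M).\tag{4}$$
In the same way, $\tau\le(1+\ln N_{\max})/\sigma_2^I$, where $\sigma_2^I$ is the least algebraic connectivity of a cluster.

### B. The rate constant

Define
$$\kappa=\|\mathbf L^+\|_\infty,\qquad \tilde\kappa=\|\mathbf A^+\|_\infty .$$
A nonzero cluster-constant vector orthogonal to $\mathbf 1$ lies in the ranges of $\mathbf L$ and $\mathbf A$, and has Rayleigh quotient at most $2\Delta$ for both. Hence
$$\kappa,\ \tilde\kappa\ \ge\ 1/(2\Delta).\tag{5}$$

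The following elementary lemma, proved in the Appendix, explains the role of these numbers. It uses the scalar setting, step size and output of [1], with a shift $t_0>0$ that removes the singularity at $t=0$.

**Lemma 1.** *Let Assumption 1 hold, $d=1$, $\gamma(t)=2/(\mu(t+t_0))$ and $z_i(T)=\frac1T\int_0^Tx_i(t)\,dt$. Over all problems satisfying Assumption 2, the supremum of each of*
$$\limsup_{t\to\infty}\ t\max_i|x_i(t)-x^\star|,\qquad \limsup_{T\to\infty}\ \frac T{\ln T}\max_i|z_i(T)-x^\star|$$
*lies in $[R\kappa,4R\kappa]$. The same holds for (2) with $\tilde\kappa$ in place of $\kappa$.*

So $\kappa$ is the true network constant in the rate, and $\tilde\kappa$ is the constant predicted by the aggregate graph.

## IV. Main Results

We need only a fixed amount of separation.

**Assumption 3.** $0<\varepsilon\le1/8$.

Define
$$H=\max\Big\{8,\ \ln\frac N{N_{\min}}\Big\},\qquad \Gamma=\frac{\varepsilon H}{\ln\min\{H,1/\varepsilon\}}.\tag{6}$$
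For equal clusters, $N/N_{\min}=r$. For comparison, the condition used in [1] is
$$\sigma_2^I\ge\Big(\frac{12L}\mu+\|\mathbf L^E\|_2\Big)\frac{N_{\max}\|\mathbf L^E\|_2}{N_{\min}\,\sigma_2(\widetilde{\mathbf L}^E)}.\tag{7}$$

Let $\Lambda=\min\{H,1/\varepsilon\}^{1/2}\ge\sqrt8$. Since $\varepsilon$ and $1/H$ are at most $\Lambda^{-2}$,
$$\varepsilon\le\Gamma,\qquad \frac{\varepsilon H}{\ln\Lambda}=2\Gamma,\qquad \varepsilon^2\Lambda H\le\frac{\varepsilon H}\Lambda\lesssim\Gamma,\qquad \varepsilon^2\Lambda H(1+\varepsilon H)\le\frac{2\varepsilon^2H^2}\Lambda\lesssim\Gamma^2.\tag{8}$$

For a positive vector $p\in\mathbb R^N$, put $\bar p=\mathbf\Pi p$ and
$$I(p)=\langle\mathbf Lp,\ln p\rangle,\qquad J(p,u)=\sum_i\sum_{j\in E_i}|p_i-p_j||u_i|,\qquad Q(p,y)=\sum_i\sum_{j\in E_i}\bar p_i|y_i-y_j|^2 .$$
Here $I(p)$ is the entropy production of $p$. By the Cauchy–Schwarz inequality, $\|\mathbf L^Ey\|_{[\bar p]}^2\le\Delta Q(p,y)$. Both upper bounds rest on the next two lemmas, whose proofs are in the Appendix.

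**Lemma 2.** *For every $p>0$ and every $u$,*
$$J(p,u)\le\frac{\|u\|_\infty I(p)}{\ln\Lambda}+\sqrt{2\Lambda\Delta I(p)}\,\|u\|_{[p]},\qquad \|u\|_{[p]}^2\le2\|u\|_{[\bar p]}^2+\frac\tau2\|u\|_\infty^2I(p).$$

**Lemma 3.** *If $p>0$, and $y$ is cluster-constant with $\|y\|_\infty\le D$, then*
$$\langle p,\mathbf L|y|^2\rangle-2\langle\bar py,\mathbf L^Ey\rangle\le-\tfrac12Q(p,y)+4\varepsilon D^2I(p).$$

We first bound the error in the rate constant and state that the bound is attained.

**Theorem 1.** *Under Assumptions 1 and 3,*
$$|\kappa-\tilde\kappa|\le\|\mathbf L^+-\mathbf A^+\|_\infty\lesssim\Gamma\,\tilde\kappa .$$

**Theorem 2.** *There is an absolute constant $h_0$ with the following property. For all integers $m\ge32$ and $h\ge h_0$, there are networks $G_\circ$ and $G_\bullet$ satisfying Assumptions 1 and 3, with $\Delta=1$ and $\Delta=2$ respectively. They have the same $r$ clusters, each a clique on $m$ nodes, and the same aggregate Laplacian. The parameters of $G_\bullet$ satisfy*
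$$\varepsilon\asymp1/m,\qquad \ln r\asymp h\ln\min\{h,m\},\qquad \Gamma\asymp h/m,$$
*and*
$$\|\mathbf L_\bullet^+-\mathbf A^+\|_\infty\gtrsim\Gamma\,\tilde\kappa,\qquad \|\mathbf L_\circ^+-\mathbf A^+\|_\infty\le\frac{32}m\,\tilde\kappa .\tag{9}$$
*If $h=\lceil m^{3/2}\rceil$ and $L/\mu$ is fixed, then for large $m$ both networks satisfy (7), and $\kappa(G_\bullet)/\kappa(G_\circ)\asymp\sqrt m$.*

**Remark 2.** The pairs $(\varepsilon,H)$ in Theorem 2 cover the whole admissible range up to constant factors. For equal clusters and $r\to\infty$, the number $\Gamma$ tends to zero, stays bounded, or tends to infinity exactly when $\varepsilon\ln r/\ln\ln r$ does. For cliques of size $m$ with bounded external degree, the threshold is therefore
$$m\asymp\frac{\ln r}{\ln\ln r}.$$
Far above it, $\kappa=(1+o(1))\tilde\kappa$ for every aggregate graph and every placement of the links. On a chain of cliques joined by single links, (7) would require $m\gtrsim r^2$.

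Far below the threshold, any upper bound on $\kappa$ computed only from the cluster graphs and $\widetilde{\mathbf L}^E$ must also hold for $G_\bullet$. It therefore overestimates $\kappa(G_\circ)$ by a factor of order at least $\Gamma$.

**Remark 3.** The spectral gap does not detect this effect. Let $\tilde\sigma\le2\Delta$ be the least positive eigenvalue of $\mathbf A$. For $x\perp\mathbf 1$, (3) gives
$$\tilde\sigma\|\mathbf\Pi x\|_2^2\le\Big(\sqrt{\langle x,\mathbf L^Ex\rangle}+\sqrt{2\varepsilon\langle x,\mathbf L^Ix\rangle}\Big)^2\le(1+2\varepsilon)\langle x,\mathbf Lx\rangle$$
and $\tilde\sigma\|\mathbf Wx\|_2^2\le2\varepsilon\langle x,\mathbf Lx\rangle$. Thus $\sigma_2(\mathbf L)\le\tilde\sigma\le(1+4\varepsilon)\sigma_2(\mathbf L)$ for every $r$. Combined with (4), this yields only $\kappa\lesssim\tilde\kappa\ln N$.

*Proof of Theorem 1.* Let $\mathcal E=\|\mathbf L^+-\mathbf A^+\|_\infty$ and $D=\tilde\kappa$. Both matrices annihilate $\mathbf 1$. At the cost of a factor 2, it suffices to bound $\|\mathbf L^+b-\mathbf A^+b\|_\infty$ for $b\perp\mathbf 1$ with $\|b\|_\infty\le1$. Set
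$$y=\mathbf A^+b,\qquad w=b-\mathbf L^Ey,\qquad u=(\mathbf L^I)^+w .$$
Then $\mathbf\Pi w=0$, so $\mathbf L(y+u)=b+\mathbf L^Eu$. By (3) and (5), $\|u\|_\infty\le\tau(1+2\Delta D)\le4\varepsilon D$.

Let $\lambda=1/\kappa\le2\Delta$ and $\xi=(\lambda\mathbf I+\mathbf L)^{-1}\mathbf L^Eu$. The vectors $y,u,\xi$ are orthogonal to $\mathbf 1$, so
$$\mathbf L^+b-y=u-\mathbf L^+\mathbf L^Eu=u-(\mathbf I+\lambda\mathbf L^+)\xi .$$
Also $\mathbf W\xi=(\mathbf L^I)^+(\mathbf L^Eu-\mathbf L^E\xi-\lambda\xi)$, which gives $\|\mathbf W\xi\|_\infty\le2\varepsilon\|u\|_\infty+4\varepsilon\|\xi\|_\infty$. Since $\varepsilon\le1/8$,
$$\|\mathbf L^+b-y\|_\infty\le\|u\|_\infty+2\|\xi\|_\infty\le2\|u\|_\infty+4\|\mathbf\Pi\xi\|_\infty.\tag{10}$$

Fix a cluster $C_\alpha$, let $\rho$ be the uniform distribution on it, and let $p=(\lambda\mathbf I+\mathbf L)^{-1}\rho>0$. The average of $\xi$ on $C_\alpha$ satisfies
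$$|\langle\rho,\xi\rangle|=|\langle\mathbf L^Ep,u\rangle|\le J(p,u).$$
The matrix $\lambda(\lambda\mathbf I+\mathbf L)^{-1}$ is doubly stochastic, so $\lambda p$ is a probability vector with entries at most $1/N_\alpha$. Since relative entropy is nonnegative,
$$I(p)=\langle\rho,\ln(N\lambda p)\rangle-\langle\lambda p,\ln(N\lambda p)\rangle\le H .$$

Next, $\langle p,\mathbf L|y|^2\rangle=\langle\rho-\lambda p,|y|^2\rangle\ge-D^2$, and $\langle\bar py,\mathbf L^Ey\rangle=\langle\bar py,b\rangle\le\kappa D$. Lemma 3 then gives
$$Q(p,y)\lesssim\kappa D+(1+\varepsilon H)D^2 .$$
Applying (3) on each cluster, we have $\|u\|_{[\bar p]}^2\le\tau^2\|w\|_{[\bar p]}^2\le2\tau^2(\kappa+\Delta Q(p,y))$. By (5) and the second inequality of Lemma 2,
$$\Delta\|u\|_{[p]}^2\lesssim\varepsilon^2\big(\kappa D+(1+\varepsilon H)D^2\big).$$
Insert this into the first inequality of Lemma 2, and use $\kappa\le D+\mathcal E$ and (8). The result is
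$$J(p,u)\lesssim\Gamma D+\sqrt{\Gamma D\mathcal E}.$$
By (10), $\mathcal E\lesssim\Gamma D+\sqrt{\Gamma D\mathcal E}$, and hence $\mathcal E\lesssim\Gamma D$. ∎

Theorem 2 is proved in Section V. We now compare the nonlinear trajectories.

**Theorem 3.** *Let Assumptions 1–3 hold, with $d$ arbitrary, and suppose $\bar\gamma:=\sup_t\mu\gamma(t)\le\Delta$. Let $\beta\in[\mu,\infty]$ be a Lipschitz constant of the gradients $\nabla f_i$, with $\beta=\infty$ if there is none. Then*
$$\sup_{t\ge0}\|x(t)-y(t)-\mathbf K(t)x(0)\|_\infty\lesssim R\Big(\Gamma+\min\Big\{\frac{\varepsilon\beta}\mu,\sqrt{\frac{\bar\gamma}\Delta}\Big\}\Big).\tag{11}$$
*Conversely, on each network $G_\bullet$ of Theorem 2 there are scalar quadratic costs with $\beta=\mu$ and a constant step size with $\bar\gamma\le\Delta$ such that, from $x(0)=0$,*
$$\lim_{t\to\infty}\|x(t)-y(t)\|_\infty\gtrsim R\min\{1,\Gamma\}.$$

**Remark 4.** The term $\mathbf K(t)x(0)$ is the initial boundary layer. The left side of (11) is always at most $4R$, and $\varepsilon\le\Gamma$. So for bounded $\beta/\mu$, the worst-case error is of order exactly $R\min\{1,\Gamma\}$.

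*Proof.* By translating and rescaling, assume $x^\star=0$ and $\mu=L=R=1$. Then $\|x\|_\infty,\|y\|_\infty\le1$. Define
$$w=\mathbf L^Ey+\gamma\nabla F(y),\qquad u(t)=-\int_0^t\mathbf K(t-s)w(s)\,ds,\qquad \hat u=u+\mathbf K(t)x(0),\qquad e=x-y-\hat u .$$
Then $\|u\|_\infty\le3\varepsilon$, $\dot u=-\mathbf L^Iu-\mathbf Ww$, $e(0)=0$, and
$$\dot e=-\mathbf Le-\mathbf L^E\hat u-\gamma g,\qquad g=\nabla F(x)-\nabla F(y).\tag{12}$$
Variation of constants in (1) gives $\|\mathbf Wx-\mathbf K(t)x(0)\|_\infty\le3\varepsilon$. Hence $\|\mathbf We\|_\infty\le6\varepsilon$.

Fix $T_0$ and let $Z=\max_{t\le T_0}\|e(t)\|_\infty$. For $T\le T_0$ and $\rho$ uniform on a cluster, define on $[0,T]$
$$\omega(t)=\exp\Big(-\int_t^T\gamma\Big),\qquad p(t)=\omega(t)\,e^{-(T-t)\mathbf L}\rho .$$
Then $\dot p=(\mathbf L+\gamma\mathbf I)p$, $\sum_ip_i=\omega\le1$, and $p>0$ for $t<T$. The relative entropy of $e^{-s\mathbf L}\rho$ with respect to the uniform distribution starts at most at $H$ and decreases at rate $I(e^{-s\mathbf L}\rho)$. Therefore, with all integrals over $[0,T]$,
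$$\int I(p)\le H,\qquad \int\gamma\omega\le1 .$$

First, we bound the corrector. Lemma 3 gives
$$\frac d{dt}\langle p,|y|^2\rangle\le-\tfrac12Q(p,y)+4\varepsilon I(p)+3\gamma\omega ,$$
so $\int Q(p,y)\le8(1+\varepsilon H)$. It follows that
$$\int\|w\|_{[\bar p]}^2\le2\int\big(\Delta Q(p,y)+\gamma^2\omega\big)\lesssim\Delta(1+\varepsilon H).$$
Entrywise, $\dot{\bar p}=\mathbf\Pi\mathbf L^Ep+\gamma\bar p\le2\Delta\bar p$. Using (3) and $\varepsilon\le1/8$,
$$\frac d{dt}\|u\|_{[\bar p]}^2\le\Big(2\Delta-\frac2\tau\Big)\|u\|_{[\bar p]}^2+2\|u\|_{[\bar p]}\|w\|_{[\bar p]}\le-\frac1\tau\|u\|_{[\bar p]}^2+2\tau\|w\|_{[\bar p]}^2 .$$
Since $u(0)=0$, we get $\int\|u\|_{[\bar p]}^2\le2\tau^2\int\|w\|_{[\bar p]}^2$. Lemma 2, the Cauchy–Schwarz inequality in time, and (8) now yield
$$X:=\Delta\int\|u\|_{[p]}^2\lesssim\varepsilon^2(1+\varepsilon H)\lesssim\Gamma^2,\qquad \int J(p,u)\le\frac{3\varepsilon H}{\ln\Lambda}+\sqrt{2\Lambda HX}\lesssim\Gamma.\tag{13}$$

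Second, we differentiate the Lyapunov function $\langle p,|e|^2\rangle$. By (12),
$$\frac d{dt}\langle p,|e|^2\rangle=-\sum_i\sum_{j\sim i}p_i|e_i-e_j|^2-2\langle pe,\mathbf L^E\hat u\rangle+\gamma\sum_ip_i\big(|e_i|^2-2e_i\cdot g_i\big).\tag{14}$$
Using the symmetry of $\mathbf L^E$ and the identity $p_ie_i-p_je_j=p_i(e_i-e_j)+(p_i-p_j)e_j$, we have
$$2|\langle pe,\mathbf L^Eu\rangle|\le\sum_i\sum_{j\in E_i}p_i|e_i-e_j|^2+\Delta\|u\|_{[p]}^2+2Z\,J(p,u).$$
The double sum is absorbed by the first term of (14). The part $\mathbf K(t)x(0)$ of $\hat u$ contributes at most $4\varepsilon Z$ after integration.

Third, we bound the gradient term in two ways. Strong convexity and $|g_i|\le2$ give $e_i\cdot g_i\ge|x_i-y_i|^2-2|\hat u_i|$. Since $|\hat u_i|\le3$,
$$|e_i|^2-2e_i\cdot g_i\le2|\hat u_i|^2+4|\hat u_i|\le10|\hat u_i| .$$
If $\beta<\infty$, adding and subtracting $\nabla f_i(y_i+\hat u_i)$ gives $e_i\cdot g_i\ge|e_i|^2-\beta Z|\hat u_i|$. The same expression is then at most $2\beta Z|\hat u_i|$. The quantity $Y=\int\gamma\langle p,|\hat u|\rangle$ satisfies both
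$$Y\le3\varepsilon+\bar\gamma\tau\le4\varepsilon\qquad\text{and}\qquad Y\le\sqrt{\bar\gamma X/\Delta}+\bar\gamma\tau\lesssim\Gamma^2+\bar\gamma/\Delta .$$

Integrating (14) bounds $\langle\rho,|e(T)|^2\rangle$, and hence the squared cluster average of $e(T)$. Take the maximum over clusters and $T\le T_0$, and recall that $\|\mathbf We\|_\infty\le6\varepsilon$. By (13),
$$Z^2\lesssim\Gamma^2+\Gamma Z+\bar\gamma/\Delta,\qquad\text{and, if }\beta<\infty,\qquad Z^2\lesssim\Gamma^2+\Gamma Z+\varepsilon\beta Z .$$
Since $T_0$ is arbitrary and $\|u\|_\infty\le3\varepsilon$, this proves (11).

For the converse, take $f_i(x)=\frac12(x-b_i)^2$ with $\|b\|_\infty\le1$, so that $\mathcal X=[-1,1]$ and $R=2$. Let $\gamma\equiv\lambda=1/(2\max\{\kappa,\tilde\kappa\})$, which is at most $\Delta$ by (5). Then $x(t)-y(t)\to\mathbf Db$, where
$$\begin{aligned}\mathbf D&=\lambda(\lambda\mathbf I+\mathbf L)^{-1}-\lambda(\lambda\mathbf I+\mathbf A)^{-1}\mathbf\Pi\\&=(\mathbf I+\lambda\mathbf A^+)^{-1}-(\mathbf I+\lambda\mathbf L^+)^{-1}.\end{aligned}$$
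The second line follows by diagonalizing $\mathbf L$ and $\mathbf A$ separately. Thus $\lambda(\mathbf L^+-\mathbf A^+)=(\mathbf I+\lambda\mathbf A^+)\mathbf D(\mathbf I+\lambda\mathbf L^+)$. With $\mathcal E=\|\mathbf L^+-\mathbf A^+\|_\infty$, (9) gives
$$\|\mathbf D\|_\infty\ge\frac49\lambda\mathcal E\ge\frac29\cdot\frac{\mathcal E}{\tilde\kappa+\mathcal E}\gtrsim\min\{1,\Gamma\}.\qquad∎$$

## V. A Worst-Case Network

In this section we prove Theorem 2. The aggregate graph is built from a tree with heavy dead ends at certain vertices. A walk on the aggregate graph meets $O(1)$ of them on average. On $G_\bullet$, each step down the tree has a bias of order $1/m$, and the walk meets on the order of $h/m$ more.

### A. The aggregate graph

We use one external fact. There is $c_0>0$ such that, for every even $n\ge4$, some simple 3-regular graph on $n$ vertices has algebraic connectivity at least $c_0$. This follows from [13] and the discrete Cheeger inequality.

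Let $k=2\lfloor\frac12\min\{h,m/4\}\rfloor$ and $n=k^{2h}$. For $h\ge8$ we have $k\ge8$ and $\frac12\min\{h,m/4\}\le k\le\min\{h,m/4\}$. Choose $q$ of the form $2^j-1$ with
$$C_0\ln n\le q\le3C_0\ln n ,$$
where the absolute constant $C_0\ge1$ is fixed later. We then take $h_0\ge8$ so large that $2q\le k^h$ for all $h\ge h_0$. The aggregate graph has three parts.

1. **Tree.** Its vertices are the words of length at most $2h$ over $\{0,\dots,k-1\}$. Each nonempty word is joined to its parent by one link.
2. **Base.** The set $B$ of the $n$ leaves carries a 3-regular graph as above, with $k$ links per edge.
3. **Reservoirs.** Each *marked* vertex of the tree is joined to the root of its own complete binary tree with $q$ vertices. All these edges carry $k$ links.

To define the marks, let $\theta=0$ if $h\le600m$, and $\theta=\frac1k+\frac1{6m}$ otherwise. For a word $v$ of length $|v|\le h$, let $n_i(v)$ count the zeros among its first $i$ letters, and put
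$$M(v)=\max_{0\le i\le|v|}\lfloor n_i(v)-\theta i\rfloor .$$
A word with $1\le|v|\le h$ is marked if $M(v)$ exceeds the value at its parent. Each letter raises $M$ by at most one, so $M(v)$ counts the marked prefixes of $v$.

The tree has at most $2n$ vertices, and the reservoirs have at most $2qk^h\le n$ in total. Hence $n\le r\le3n$.

### B. The two wirings

Replace every vertex by a clique on $m$ nodes. Each cluster meets at most $3k+1\le m$ links, so all links can be given distinct endpoints. This is the network $G_\circ$.

For a nonroot tree cluster $v$, let its *entry* $o(v)$ be the endpoint of the link from its parent. For the root $\emptyset$, let $o(\emptyset)$ be the endpoint of the link to the child $0$. To obtain $G_\bullet$, in every nonleaf tree cluster $v$, move the endpoint of the link to the child $v0$ to $o(v)$.

For $G_\bullet$ we have $\varepsilon=4(m-1)/m^2\le1/8$ and $H=\ln r\asymp h\ln k$. Both $H$ and $1/\varepsilon$ are at least $k$. Moreover, either $h\le2k$ or $m\le8k$. Hence $\ln\min\{H,1/\varepsilon\}\asymp\ln k$ and $\Gamma\asymp h/m$.

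Define, downward from $s_{2h}=\tilde s_{2h}=1$,
$$\pi_j=\frac1k+\frac{k-1}{k(1+ms_j)},\qquad s_{j-1}=1+\pi_js_j,\qquad \tilde s_{j-1}=1+\frac{\tilde s_j}k .$$
By induction, $\tilde s_j$ is nonincreasing in $j$, and
$$1\le\tilde s_j\le s_j\le2,\qquad \frac1{3m}\le\pi_j-\frac1k\le\frac1m.\tag{15}$$

Take a uniform random word of length $2h$. Obtain a *biased* word by independently changing nonzero letters to zero, so that letter $j$ is zero with probability $\pi_j$ and the other letters remain equally likely. The two words differ with probability at most $2h/m$.

Let $\nu(v)$ be the probability that the biased word begins with $v$. For $j\le h$, let $M_j$ and $\widetilde M_j$ be the values of $M$ at the length-$j$ prefixes of the biased and uniform words. Then $M_j\ge\widetilde M_j$. The next three lemmas are proved in the Appendix, and their constants do not depend on $C_0$.

**Lemma 4.** *From any tree vertex, a uniformly random descending path contains $O(1)$ marked vertices in expectation. Moreover, $\mathbb E[M_h-\widetilde M_h]\ge h/(12m)$.*

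**Lemma 5.** *Let $\widetilde{\mathbf L}^Ey=mb$ with $b\in\mathbb R^r$ and $\|b\|_\infty\le1$. Then*
$$\max_{v,v'\in B}|y_v-y_{v'}|\lesssim\frac{m\ln n}k,\qquad \max_{v,v'}|y_v-y_{v'}|\lesssim\frac{qm}k .$$
*In particular, $\tilde\kappa\lesssim qm/k$.*

**Lemma 6.** *Let $b\in\mathbb R^N$ equal $1$ on the reservoirs and $0$ on the nonleaf tree clusters. On the leaf clusters, let it equal the constant in $[-1,0]$ that makes $b\perp\mathbf 1$. Then $x=\mathbf L_\bullet^+b$ and $y=\mathbf A^+b$ satisfy*
$$x_{o(\emptyset)}-\sum_{v\in B}\nu(v)x_{o(v)}=\frac{qm}k\sum_{j=1}^hs_{j+1}\,\mathbb E[M_j-M_{j-1}],\tag{16}$$
$$y_\emptyset-\frac1n\sum_{v\in B}y_v=\frac{qm}k\sum_{j=1}^h\tilde s_{j+1}\,\mathbb E[\widetilde M_j-\widetilde M_{j-1}],\tag{17}$$
*where $y_v$ is the value of $y$ on cluster $v$.*

### C. Proof of Theorem 2

Subtract (17) from (16), and put $\delta_j=\mathbb E[M_j-\widetilde M_j]\ge0$. Use $s_j\ge\tilde s_j$, summation by parts, and Lemma 4. The difference of the right sides is at least
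$$\frac{qm}k\sum_{j=1}^h\tilde s_{j+1}(\delta_j-\delta_{j-1})\ge\frac{qm}k\,\delta_h\ge\frac{qh}{12k}.$$
By the coupling of the two words and Lemma 5, the difference of the left sides is at most
$$2\|x-y\|_\infty+\frac{2h}m\max_{v,v'\in B}|y_v-y_{v'}|\le2\|x-y\|_\infty+\frac{C_1h\ln n}k ,$$
where $C_1\ge1$ is absolute. Fix $C_0=24C_1$. Then
$$\|x-y\|_\infty\ge\frac1{48}\cdot\frac hm\cdot\frac{qm}k\gtrsim\Gamma\tilde\kappa ,$$
which is the first inequality in (9).

In $G_\circ$ the external links form a matching, so $(\mathbf L^E)^2=2\mathbf L^E$. Take any $b\perp\mathbf 1$ with $\|b\|_\infty\le1$, and let $y=\mathbf A^+b$. Using $\mathbf L^I=m\mathbf W$ and $\mathbf\Pi\mathbf L^Ey=\mathbf\Pi b$, direct multiplication gives
$$\mathbf L_\circ\Big(y+\frac{2y-\mathbf L^Ey+\mathbf Wb}m\Big)=b+\frac{\mathbf L^E\mathbf Wb}m .$$
Hence $\|\mathbf L_\circ^+b-y\|_\infty\le(4\tilde\kappa+2+4\kappa(G_\circ))/m$. Let $\mathcal E_\circ=\|\mathbf L_\circ^+-\mathbf A^+\|_\infty$. Centering a general $b$ costs a factor 2, and $\tilde\kappa\ge1/2$ by (5). Thus $\mathcal E_\circ\le(24\tilde\kappa+8\mathcal E_\circ)/m$, which gives the second inequality in (9).

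Finally, let $h=\lceil m^{3/2}\rceil$. Then $k\asymp m$ and $q\asymp m^{3/2}\ln m$, so
$$\sigma_2(\widetilde{\mathbf L}^E)\ge\frac m{\tilde\kappa}\gtrsim\frac kq\asymp\frac1{\sqrt m\,\ln m}.$$
Both networks have $\|\mathbf L^E\|_2\le4$ and $\sigma_2^I=m$, so (7) holds for large $m$. By (9) and Theorem 1, $\kappa(G_\bullet)\asymp\sqrt m\,\tilde\kappa$ and $\kappa(G_\circ)\asymp\tilde\kappa$. ∎

## Appendix

### A. Proof of Lemma 1

Let $g=\nabla F(x^\star\mathbf 1)$, so that $g\perp\mathbf 1$ and $\|g\|_\infty\le L$. The vector $w=\kappa L\mathbf 1-\mathbf L^+g$ has entries in $[0,2\kappa L]$, and $\mathbf Lw=-g$. Put
$$\zeta(t)=\Big(x^\star+\frac{Rt_0^2}{(t+t_0)^2}\Big)\mathbf 1+\gamma(t)w .$$
Since $f_i'(\zeta_i)\ge g_i+\mu(\zeta_i-x^\star)$, we have entrywise
$$\dot\zeta+\mathbf L\zeta+\gamma\nabla F(\zeta)\ge(\dot\gamma+\mu\gamma^2)w\ge0 .$$
Each $f_i'$ is increasing, and $\langle a_+,\mathbf La\rangle\ge0$ for every vector $a$. Hence $\|(x-\zeta)_+\|_2^2$ is nonincreasing. It is zero initially, so $x\le\zeta$. The symmetric argument gives
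$$|x_i(t)-x^\star|\le\frac{4R\kappa}{t+t_0}+\frac{Rt_0^2}{(t+t_0)^2},$$
which implies both upper bounds.

For the lower bounds, take $f_i(x)=\frac\mu2(x-b_i)^2$ with $|b_i|\le R/2$, $x(0)=0$ and $\mathcal X=[-R/2,R/2]$. The error of the network average is $O(t^{-2})$. Along an eigenvector of $\mathbf L$ with eigenvalue $\sigma>0$, the coordinate of $x$ solves $\dot\xi=-(\sigma+\mu\gamma)\xi+\mu\gamma b_\sigma$, so $t\xi\to2b_\sigma/\sigma$. Thus $t(x(t)-x^\star\mathbf 1)$ and $\frac T{\ln T}(z(T)-x^\star\mathbf 1)$ both tend to $2\mathbf L^+b$. Maximizing over $b$ gives $R\kappa$.

For (2), repeat the argument on cluster-constant vectors with $\mathbf A$, $\mathbf\Pi g$ and $\mathbf\Pi b$. ∎

### B. Proof of Lemma 2

Write $I(p)$ as the sum over links of $I_{ij}=(p_i-p_j)\ln(p_i/p_j)\ge0$. If $p_j>\Lambda p_i$, then $|p_i-p_j|\le I_{ij}/\ln\Lambda$. This occurs for at most one orientation of each link. Otherwise,
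$$|p_i-p_j|^2\le\max\{p_i,p_j\}\,I_{ij}\le\Lambda p_iI_{ij}.$$
Sum over the pairs of the first kind, and apply the Cauchy–Schwarz inequality to those of the second kind. This gives the first claim.

Let $v=\mathbf W\sqrt p$ and $s=\mathbf\Pi\sqrt p$. By (3) and the inequality $4(\sqrt{p_i}-\sqrt{p_j})^2\le I_{ij}$,
$$\|v\|_2^2\le\tau I(p)/4.\tag{18}$$
Since $p=(s+v)^2$ and $\bar p=s^2+\mathbf\Pi v^2$, we have entrywise
$$p\le2\bar p+2v^2,\qquad |p-\bar p|\le2\sqrt{\bar p}\,|v|+v^2+\mathbf\Pi v^2.\tag{19}$$
The second claim follows from (18) and the first inequality in (19). ∎

### C. Proof of Lemma 3

Write $I=I(p)$ and $Q=Q(p,y)$. We have $\mathbf L|y|^2=\mathbf L^E|y|^2$ and
$$(\mathbf L^E|y|^2)_i-2y_i\cdot(\mathbf L^Ey)_i=-\sum_{j\in E_i}|y_i-y_j|^2 .$$
So the left side of the claim equals $-Q+\langle p-\bar p,\mathbf L^E|y|^2\rangle$.

Let $\psi_i=\sum_{j\in E_i}|y_i-y_j|$. Then $|(\mathbf L^E|y|^2)_i|\le2D\psi_i$, $\psi_i\le2\Delta D$, and $\|\psi\|_{[\bar p]}^2\le\Delta Q$. By (18) and (19),
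$$\langle p-\bar p,\mathbf L^E|y|^2\rangle\le2D\big(\sqrt{\varepsilon IQ}+\varepsilon DI\big)\le\tfrac12Q+4\varepsilon D^2I .\qquad∎$$

### D. Proof of Lemma 4

Suppose $h\le600m$. Then $M$ counts zeros. A uniform descending path has at most $1+h/k=O(1)$ marks in expectation, and (15) gives $\mathbb E[M_h-\widetilde M_h]\ge h/(3m)$.

Suppose $h>600m$. Then $k\ge m/8$, so $\theta\ge49/(48k)$. Let $S_i$ be the number of zeros among $i$ uniform letters, minus $\theta i$. For $a=1/48$ we have $e^a-1\le a+a^2\le ak\theta$, so $e^{aS_i}$ is a supermartingale. By the maximal inequality, $S^*=\sup_{i\ge0}S_i$ satisfies $\mathbb P(S^*\ge t)\le e^{-t/48}$. Hence $\mathbb ES^*\le48$.

At any word $v$ of length at most $h$, we have $n_{|v|}(v)-\theta|v|<M(v)+1$. The further increase of $M$ along a uniform path from $v$ is therefore at most $1+S^*$, with $S^*$ formed from the new letters. This proves the first claim.

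Finally, $\mathbb E\widetilde M_h\le48$, while (15) gives $\mathbb EM_h\ge h/(6m)-1$. The difference is at least $h/(6m)-49\ge h/(12m)$. ∎

### E. Proof of Lemma 5

First, we treat the base. Let $\eta(a,v)$ be the probability that the random walk on the aggregate graph, started at $a$, first meets $B$ at $v$. Eliminating the vertices outside $B$ gives
$$(\mathbf Sy|_B)_v=m\sum_a\eta(a,v)b_a ,$$
where the Schur complement $\mathbf S$ is a weighted Laplacian on $B$. It dominates $k$ times the Laplacian of the 3-regular graph, so $\sigma_2(\mathbf S)\ge c_0k$.

Reservoirs are dead ends. They do not affect $\eta(a,\cdot)$ for tree vertices $a$, and each reservoir vertex has the same $\eta$ as the vertex to which the reservoir is attached. Thus
$$\sum_a\eta(a,v)\le\sum_{a\text{ in the tree}}\big(1+q\,1_{\{1\le|a|\le h\}}\big)\eta(a,v).$$
By the symmetry of the tree, the right side does not depend on $v$. Its sum over $v\in B$ is at most $3n$, so it is at most 3. Applying (4) to $\mathbf S$ proves the first bound.

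Second, we construct a supersolution. For a tree vertex $v$, let $\Phi(v)$ be the expected sum of $m(1+q\,1_{\{\text{marked}\}})$ over the nonleaf vertices of a uniform descending path from $v$, including $v$. By Lemma 4 and $q\ge2h$, we have $0\le\Phi\lesssim qm$. Define
$$\varphi(\emptyset)=\frac{\Phi(\emptyset)}{k-1},\qquad \varphi(v)=\frac{\Phi(v)+\varphi(\text{parent of }v)}k .$$
Then $0\le\varphi\le\max\Phi/(k-1)$. At a nonleaf vertex $v$, the tree edges contribute to $\widetilde{\mathbf L}^E\varphi$ the amount
$$\Phi(v)-\frac1k\sum_{c=0}^{k-1}\Phi(vc)=m\big(1+q\,1_{\{v\text{ marked}\}}\big).$$

Extend $\varphi$ into each reservoir by increasing it by $m\ell/k$ along each descending edge, where $\ell$ is the number of vertices below that edge. The attaching edge cancels the term $mq$ above. Hence $\widetilde{\mathbf L}^E\varphi=m$ at every vertex outside $B$. Since $\ell$ at least halves at each step, $0\le\varphi\lesssim qm/k$ everywhere.

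By the maximum principle,
$$\min_By-\varphi\le y\le\max_By+\varphi ,$$
which gives the second bound. For any $b'\in\mathbb R^N$, the vector $\mathbf A^+b'$ has mean zero and solves such a system with $\|b\|_\infty\le2\|b'\|_\infty$. Therefore $\tilde\kappa\lesssim qm/k$. ∎

### F. Proof of Lemma 6

Define $g\in\mathbb R^N$ to be zero on the leaf clusters. On a tree cluster $v$ with $|v|=j-1<2h$, set

- $g=\nu(vc)s_j$ at the endpoint of the link to the child $vc$, for each letter $c$;
- $g=\nu(v)s_j/k$ at all other nodes of the cluster, and throughout its reservoir if it has one.

The average of $g$ over cluster $v$ is $\nu(v)s_j/k$. The value at the entry of $vc$ is $\nu(vc)(s_j-1)$. For $j<2h$ this follows from $s_j-1=\pi_{j+1}s_{j+1}$, and for $j=2h$ it follows from $s_{2h}=1$. Hence the link from $v$ to $vc$ carries the current $\nu(vc)$. Reservoir and base links carry none.

At the endpoint of the link to $vc$ with $c\ne0$,
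$$\mathbf L_\bullet g=ms_j\Big(\nu(vc)-\frac{\nu(v)}k\Big)+\nu(vc)=0,$$
because $\nu(vc)/\nu(v)=(1-\pi_j)/(k-1)=ms_j/(k(1+ms_j))$. At all other nodes that are not entries, $\mathbf L_\bullet g=0$ directly.

At an entry, $\mathbf L_\bullet g$ therefore equals the net current leaving the cluster. This is $1$ at the root, $-\nu(v)$ at a leaf $v$, and $0$ otherwise. So the left side of (16) is $\langle\mathbf L_\bullet g,x\rangle=\langle g,b\rangle$. A marked word $v$ of length $j$ contributes $qm\,\nu(v)s_{j+1}/k$ to $\langle g,b\rangle$. Summing over the marked words gives (16).

On the aggregate graph, let $\tilde g=k^{-j}\tilde s_j$ at the words of length $j-1<2h$ and on their reservoirs, and let $\tilde g=0$ on $B$. Each tree edge into depth $j$ then carries the current $k^{-j}$. Thus $\widetilde{\mathbf L}^E\tilde g$ is $1$ at the root, $-1/n$ at each leaf, and $0$ elsewhere. Viewing $y$ and $b$ as vectors indexed by clusters, we have $\widetilde{\mathbf L}^Ey=mb$. Pairing this equation with $\tilde g$ gives (17). ∎
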